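# A short proof of the minimax rates over Besov spaces in ill-conditioned mixture-models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autin and Pouet determined the minimax and minimax adaptive rates for comparing the components of two mixtures with known varying weights. We give a short, self-contained proof of their four theorems, for the same testing procedures and in the same setting: a fixed number of bounded component densities, whose differences lie in a Haar–Besov ball of smoothness $s>1/4$. Both upper bounds follow from one stopped martingale, and both lower bounds from one second moment computation. The smallest eigenvalue $k_n$ of the Gram matrix of the weights only has to satisfy $nk_n\to\infty$. The additional restriction on $k_n$ in the adaptive case disappears once the factor $\sqrt{\ln\ln n}$ is replaced by $\sqrt{\ln\ln(nk_n)}$.

*Keywords:* Besov spaces; Martingales; Minimax theory; Mixture-models; Nonparametric tests

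## 1. Introduction

Mixture-models describe observations drawn from several subpopulations whose labels are not recorded. When the mixing-weights are known and change from one observation to the next, the components can be recovered without any parametric assumption. For this model, see Maiboroda (2000) on estimation, and Maiboroda and Sugakova (2012) for an application to microarray data.

We are concerned with testing whether two samples of size $n$ are built from the same $M$ components. Butucea and Tribouley (2006) treated the case $M=1$. Autin and Pouet (2011, 2012) treated general $M$ when the smallest eigenvalue $k_n$ of the Gram matrix of the weights stays away from zero. Autin and Pouet (2014) then let $k_n\to0$ with $nk_n\to\infty$. For bounded components whose differences have Besov smoothness $s>1/4$, they obtained the following results:

- if $s$ is known, the minimax rate is $(nk_n)^{-2s/(1+4s)}$;
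- if $s$ ranges over a compact interval and $\ln(1/k_n)=o((\ln n)^\delta)$ for some $\delta\in(0,1)$, the adaptive rate is $(nk_n/\sqrt{\ln\ln n})^{-2s/(1+4s)}$.

Their proof, the only one we know of, relies on their two earlier papers at three points. These are the mean and variance of the test statistic, the first-type error of the adaptive test, and the cross terms between resolution levels in the adaptive lower bound.

The present proof needs none of these results. It rests on two observations.

- The degenerate part of the statistic has the form $\|\sum_iU_i\|^2-\sum_i\|U_i\|^2$. It is a martingale whose own size controls its increments and their conditional variances. If it is stopped when it first crosses the threshold, these quantities have deterministic bounds, and a Gaussian tail follows at once.
- Around a uniform density, perturbations at distinct levels are orthogonal. The cross terms then cause no difficulty, and the set of levels does not have to be thinned.

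The weights enter only through $nk_n$, so the growth condition on $1/k_n$ can also be removed (Section 3.2).

The test statistic, and the idea of perturbing along an eigenvector for $k_n$, are due to Autin and Pouet. The lower bound follows the method of Ingster (1993, 2000) and Spokoiny (1996). The tail bound is an instance of the exponential martingale method of Freedman (1975). Oliveira (2013, Section 4.4) used the same martingale for moment estimates. Harvey et al. (2019) studied martingales that control their own conditional variance, and Li (2024) used stopping at the first large deviation for random projections. The more general inequalities for $U$-statistics of Giné et al. (2000) and Houdré and Reynaud-Bouret (2003) are a standard tool in adaptive testing (Fromont and Laurent, 2006), but are not needed here.

Section 2 fixes the setting and Section 3 states the theorems. Appendix A contains the complete proofs.

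## 2. Setting of the study

### 2.1. Mixture-model with varying mixing-weights

Fix $M\ge1$. We observe independent real random variables $Y_1,\dots,Y_n,Z_1,\dots,Z_n$, where $Y_i$ and $Z_i$ have densities
$$f_i=\sum_{l=1}^M\omega_l(i)p_l\qquad\text{and}\qquad g_i=\sum_{l=1}^M\omega_l(i)q_l .$$
The densities $\vec p=(p_l)_l$ and $\vec q=(q_l)_l$ are unknown. Each column vector $\omega(i)=(\omega_l(i))_l$ is a known probability vector, which may depend on $n$. Its Euclidean norm therefore satisfies $|\omega(i)|\le1$.

Let $k_n$ be the smallest eigenvalue of $\Gamma_n=n^{-1}\sum_i\omega(i)\omega(i)^\top$, and put
$$N=nk_n .$$
Since $k_n\le\operatorname{tr}\Gamma_n\le1$, we have $N\le n$. The following assumption is in force throughout.

**Assumption 2.1.** *The matrix $\Gamma_n$ is invertible, and $N\to\infty$ as $n\to\infty$.*

### 2.2. Hypotheses testing problem

Fix $R>0$, and let $\mathcal D(R)$ be the set of densities whose $\mathbb L_2$-norm and $\mathbb L_\infty$-norm are at most $R$. All components are assumed to lie in $\mathcal D(R)$. With the Besov ball defined in (1) below, put
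$$\Theta_0(R)=\{(\vec p,\vec q):\vec p=\vec q\},$$
$$\Theta_1(R,C,r,s)=\Big\{(\vec p,\vec q):\ p_l-q_l\in\mathcal B^s_{2,\infty}(R)\text{ for all }l,\quad \max_l\|p_l-q_l\|_2\ge Cr^{-2s/(1+4s)}\Big\}.$$

In the *non-adaptive case*, $s>1/4$ is known and the alternative is $\Theta_1(R,C,r,s)$. In the *adaptive case*, numbers $1/4<s_*<s^*<\infty$ are given and the alternative is
$$\Theta_1^*(R,C,r)=\bigcup_{s\in[s_*,s^*]}\Theta_1(R,C,r,s).$$

The risk of a test $\Delta$ against an alternative $\Theta$ is
$$\mathcal R(\Delta,\Theta)=\sup_{\Theta_0(R)}\mathbb P_{\vec p,\vec q}(\Delta=1)+\sup_{\Theta}\mathbb P_{\vec p,\vec q}(\Delta=0).$$

### 2.3. Wavelet setting

We use the Haar system $\phi_{jk}=2^{j/2}\phi(2^j\cdot-k)$, $\psi_{jk}=2^{j/2}\psi(2^j\cdot-k)$, where $\phi=\mathbf 1_{[0,1)}$ and $\psi=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$. Let $P_j$ be the orthogonal projection onto the closed span of $(\phi_{jk})_{k\in\mathbb Z}$. Then $\|h-P_jh\|_2^2=\sum_{j'\ge j}\sum_k\langle h,\psi_{j'k}\rangle^2$, and the Besov ball is
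$$\mathcal B^s_{2,\infty}(R)=\{h\in\mathbb L_2:\ \|h-P_jh\|_2\le R2^{-js}\text{ for all }j\ge0\}.\tag{1}$$

## 3. Optimal testing procedures

Let $(a_l(i))_l=\Gamma_n^{-1}\omega(i)$ be the coefficients of Maiboroda (2000). The statistic of Autin and Pouet is
$$T_j=\frac1{n^2}\sum_{i\ne i'}\sum_{k\in\mathbb Z}\sum_{l=1}^Ma_l(i)a_l(i')\,[\phi_{jk}(Y_i)-\phi_{jk}(Z_i)]\,[\phi_{jk}(Y_{i'})-\phi_{jk}(Z_{i'})].$$
For $r>1$, let $j(r,s)$ be the smallest integer $j$ with $2^j\ge r^{2/(1+4s)}$. The constants in the lower bounds involve
$$L=\lceil 2/\min(R,R^2)\rceil .$$

### 3.1. Non-adaptive case

#### 3.1.1. Testing procedure $\Delta_{s,t}$

For $t>0$, the test $\Delta_{s,t}$ equals $1$ if $N^{4s/(1+4s)}T_{j(N,s)}>t$, and $0$ otherwise.

#### 3.1.2. Optimality of $\Delta_{s,t}$ and minimax rate

**Theorem 3.1 (Upper bound).** *Let $s>1/4$, $\gamma\in(0,1)$ and $t=24M\sqrt{R\ln(4/\gamma)}$. If $C\ge C_\gamma:=\sqrt{R^2+4t}$, then*
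$$\limsup_{n\to\infty}\ \mathcal R\big(\Delta_{s,t},\Theta_1(R,C,N,s)\big)\le\gamma .$$

**Theorem 3.2 (Lower bound).** *Let $s>1/4$ and $\gamma\in(0,1)$. If*
$$0<C<c_\gamma:=M^{-1/2}\min\Big\{R,\ L^{-1/2}\big[\ln(1+4(1-\gamma)^2)\big]^{1/4}\Big\},$$
*then*
$$\liminf_{n\to\infty}\ \inf_\Delta\ \mathcal R\big(\Delta,\Theta_1(R,C,N,s)\big)>\gamma .$$

**Corollary 3.1.** *For $s>1/4$, the minimax rate of testing is $(nk_n)^{-2s/(1+4s)}$, and $\Delta_{s,t}$ attains it.*

### 3.2. Adaptive case

Let $(l_n)$ be any positive sequence such that
$$l_n\sim(\ln\ln N)^{-1/2}.\tag{2}$$

**Remark 3.1.** Autin and Pouet (2014) assume that $\ln(1/k_n)=o((\ln n)^\delta)$ with $\delta\in(0,1)$. In that case $\ln N\sim\ln n$, so their choice $l_n=(\ln\ln n)^{-1/2}$ satisfies (2). Theorems 3.3 and 3.4 below therefore contain theirs. The same choice is admissible whenever $N\ge n^\varepsilon$ for a fixed $\varepsilon>0$.

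#### 3.2.1. Testing procedure $\Delta_{*,t}$

The test $\Delta_{*,t}$ equals $1$ if $(Nl_n)^{4s/(1+4s)}T_{j(Nl_n,s)}>t$ for some $s\in[s_*,s^*]$, and $0$ otherwise.

#### 3.2.2. Optimality of $\Delta_{*,t}$ and minimax adaptive rate

**Theorem 3.3 (Upper bound).** *Let $1/4<s_*<s^*<\infty$, assume (2), and let $t=25M\sqrt R$. If $C\ge C_*:=\sqrt{R^2+4t}$, then*
$$\lim_{n\to\infty}\mathcal R\big(\Delta_{*,t},\Theta_1^*(R,C,Nl_n)\big)=0 .$$

**Theorem 3.4 (Lower bound).** *Let $1/4<s_*<s^*<\infty$ and assume (2). If $0<C<c_*:=M^{-1/2}\min\{R,L^{-1/2}\}$, then*
$$\lim_{n\to\infty}\ \inf_\Delta\ \mathcal R\big(\Delta,\Theta_1^*(R,C,Nl_n)\big)=1 .$$

**Corollary 3.2.** *For $1/4<s_*<s^*<\infty$, the minimax adaptive rate over $s\in[s_*,s^*]$ is $\big(nk_n/\sqrt{\ln\ln(nk_n)}\big)^{-2s/(1+4s)}$, and $\Delta_{*,t}$ attains it.*

## 4. Conclusion

For $s>1/4$, the ill-conditioned model has the same rates of testing as an ordinary two-sample problem with $nk_n$ observations, including the cost of adaptation. That cost has the same origin in the upper and lower bounds: it is the square root of the logarithm of the number of levels in play. The condition $s>1/4$ is used once, to keep the martingale increments small. We have not tried to optimize the constants.

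## Appendix A. Proofs of theorems

We treat the two cases together by setting
$$(\mathcal S,x)=(\{s\},1)\ \text{ in the non-adaptive case},\qquad(\mathcal S,x)=([s_*,s^*],l_n^{-2})\ \text{ in the adaptive case}.$$
Put
$$r=N/\sqrt x,\qquad\rho_s=r^{-2s/(1+4s)},\qquad j_s=j(r,s),\qquad\mathcal J=\{j_s:s\in\mathcal S\}.$$
In both cases the alternative is $\Theta=\bigcup_{s\in\mathcal S}\Theta_1(R,C,r,s)$. The test, now written $\Delta_t$, rejects when $T_{j_s}>t\rho_s^2$ for some $s\in\mathcal S$. We take $n$ large enough that $x\ge1$, $r>1$ and $N\ge4M$.

Since $2^{j_s-1}<r^{2/(1+4s)}\le2^{j_s}$, we have
$$2^{-sj_s}\le\rho_s\le2^{-s(j_s-1)},\qquad x2^{j_s-1}\le N^2\rho_s^4\le x2^{j_s}.\tag{3}$$
In the non-adaptive case $|\mathcal J|=1$. In the adaptive case $x\sim\ln\ln N\to\infty$, and
$$|\mathcal J|=\Big(\frac2{1+4s_*}-\frac2{1+4s^*}\Big)\log_2r+O(1)=e^{(1+o(1))x}.\tag{4}$$

**The statistic as a sum of inner products.** Let $b_i=(n\Gamma_n)^{-1}\omega(i)\in\mathbb R^M$. Then
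$$\sum_ib_i\,\omega(i)^\top=I_M,\qquad\sum_i|b_i|^2=\operatorname{tr}\big((n\Gamma_n)^{-1}\big)\le\frac MN,\qquad|b_i|\le\frac1N.\tag{5}$$

Fix a level $j\ge0$. Let $K_y=\sum_k\phi_{jk}(y)\phi_{jk}$, which is $2^j$ times the indicator of the dyadic interval of length $2^{-j}$ containing $y$. In the Hilbert space $\mathbb H=\mathbb L_2(\mathbb R;\mathbb R^M)$, consider the independent random vectors $V_i=b_i(K_{Y_i}-K_{Z_i})$. By orthonormality of the $\phi_{jk}$,
$$T_j=\sum_{i\ne i'}\langle V_i,V_{i'}\rangle .$$

Let $\mu=(P_j(p_l-q_l))_l\in\mathbb H$. The mean of $V_i$ is $\mu_i=b_iP_j(f_i-g_i)=b_i\,\omega(i)^\top\mu$. Hence
$$\sum_i\mu_i=\mu,\qquad\|\mu_i\|\le|b_i|\,\|\mu\|.\tag{6}$$

The centered vectors $U_i=V_i-\mu_i$ satisfy
$$\|U_i\|^2\le8\cdot2^j|b_i|^2,\qquad\mathbb E\langle U_i,h\rangle^2\le2R|b_i|^2\|h\|^2\quad\text{for all }h\in\mathbb H.\tag{7}$$
The first bound holds because $\|V_i\|^2\le2\cdot2^j|b_i|^2$. For the second, note that $\langle V_i,h\rangle=\eta(Y_i)-\eta(Z_i)$ with $\eta=P_j(b_i^\top h)$. The two terms are independent and $f_i,g_i\le R$, so the variance is at most $2R\|\eta\|_2^2\le2R|b_i|^2\|h\|^2$.

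Finally, put $Q_j=\sum_{i\ne i'}\langle U_i,U_{i'}\rangle$.

**Proposition A.1.** *For all components in $\mathcal D(R)$ and all $0<\tau\le\min\{2^j/N,\ R/\sqrt N\}$,*
$$\mathbb P(|Q_j|>\tau)\le2\exp\Big(-\frac{N^2\tau^2}{288RM^22^j}\Big).$$

**Proof.** For $0\le m\le n$, let $\mathcal F_m=\sigma(U_1,\dots,U_m)$ and
$$S_m=\sum_{i\le m}U_i,\qquad W_m=\|S_m\|^2-\sum_{i\le m}\|U_i\|^2 .$$
Then $W_0=0$, $W_n=Q_j$ and $W_m-W_{m-1}=2\langle U_m,S_{m-1}\rangle$. Let $\nu$ be the first $m$ with $|W_m|>\tau$, and set $\nu=n$ if there is none. We have
$$W_\nu=\sum_{m=1}^n\xi_m,\qquad\xi_m=2\langle U_m,S_{m-1}\rangle\mathbf 1_{\{m\le\nu\}}.$$
The event $\{m\le\nu\}$ belongs to $\mathcal F_{m-1}$, so $\mathbb E(\xi_m\mid\mathcal F_{m-1})=0$. On this event $W_{m-1}\le\tau\le2^j/N$, and (5) and (7) give
$$\|S_{m-1}\|^2=W_{m-1}+\sum_{i<m}\|U_i\|^2\le\frac{9M2^j}N .$$
Using (5) and (7) again, we obtain
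$$|\xi_m|\le\frac{17\sqrt M\,2^j}{N^{3/2}},\qquad\mathbb E(\xi_m^2\mid\mathcal F_{m-1})\le v_m:=\frac{72RM2^j|b_m|^2}N,\qquad\sum_mv_m\le v:=\frac{72RM^22^j}{N^2}.$$

Take $\lambda=\tau/(2v)$. Since $\tau\le R/\sqrt N$, we have $\lambda|\xi_m|\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ then yields $\mathbb E(e^{\pm\lambda\xi_m}\mid\mathcal F_{m-1})\le e^{\lambda^2v_m}$. By successive conditioning, $\mathbb Ee^{\pm\lambda W_\nu}\le e^{\lambda^2v}$. Markov's inequality gives
$$\mathbb P(|Q_j|>\tau)\le\mathbb P(|W_\nu|>\tau)\le2e^{-\lambda\tau+\lambda^2v}=2e^{-\tau^2/(4v)}.\qquad\square$$

### A.1. Proof of Theorems 3.1 and 3.3

**Proposition A.2.** *Let $t>0$ and $C\ge\sqrt{R^2+4t}$. As $n\to\infty$,*
$$\mathcal R(\Delta_t,\Theta)\le2(|\mathcal J|+1)\exp\Big(-\frac{t^2x}{576RM^2}\Big)+o(1).$$

**Proof.** Put $\tau_j=t\sqrt{x2^{j-1}}/N$, so that $\tau_{j_s}\le t\rho_s^2$ by (3). The set $\mathcal S$ is a compact subset of $(1/4,\infty)$, and $x=N^{o(1)}$. Hence there is $\varepsilon>0$ such that, for large $n$, every $j\in\mathcal J$ satisfies $N^\varepsilon\le2^j\le N^{1-\varepsilon}$. It follows that $\tau_j\le\min\{2^j/N,R/\sqrt N\}$ for large $n$. By Proposition A.1,
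$$\mathbb P(|Q_j|>\tau_j)\le\alpha:=2\exp\Big(-\frac{t^2x}{576RM^2}\Big)\qquad\text{for all }j\in\mathcal J.$$

*First-type error.* On $\Theta_0(R)$ we have $\mu=0$, so $T_j=Q_j$. Rejection requires $Q_j>\tau_j$ for some $j\in\mathcal J$, which has probability at most $|\mathcal J|\alpha$.

*Second-type error.* Let $(\vec p,\vec q)\in\Theta_1(R,C,r,s)$ with $s\in\mathcal S$, and take $j=j_s$. Apply Pythagoras' theorem to a component with $\|p_l-q_l\|_2\ge C\rho_s$. By (1) and (3),
$$\|\mu\|^2\ge(C^2-R^2)\rho_s^2\ge4t\rho_s^2\ge4\tau_j .$$
Substituting $V_i=U_i+\mu_i$ gives Hoeffding's decomposition
$$T_j=\|\mu\|^2-\sum_i\|\mu_i\|^2+Q_j+G,\qquad G=2\sum_i\langle U_i,\mu-\mu_i\rangle .$$
By (5) and (6), $\sum_i\|\mu_i\|^2\le\|\mu\|^2/4$ and $\|\mu-\mu_i\|\le2\|\mu\|$. The summands of $G$ are independent and centered, so (5) and (7) give
$$\mathbb EG^2\le32RM\|\mu\|^2/N.\tag{8}$$
If $|Q_j|\le\tau_j$ and $|G|<\|\mu\|^2/4$, then $T_j>\|\mu\|^2/4\ge t\rho_s^2$ and the test rejects. By Chebyshev's inequality,
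$$\mathbb P(\Delta_t=0)\le\alpha+\frac{512RM}{N\|\mu\|^2}\le\alpha+\frac{128RM}{tN\rho_s^2}.$$
The last term tends to zero uniformly over $\Theta$, because $N\rho_s^2\ge r^{1/(1+4s)}$ and $\mathcal S$ is bounded. $\square$

In Theorem 3.1 we have $x=|\mathcal J|=1$, and the bound equals $\gamma+o(1)$. In Theorem 3.3 the bound is $2(|\mathcal J|+1)e^{-(25/24)^2x}+o(1)$, which tends to zero by (4). Both theorems are proved.

**Remark A.1.** The variance bound quoted in Autin and Pouet (2014, Proposition A.1) has the factor $1/(nk_n^2)$ where (8) has $1/(nk_n)$. At the boundary of the alternative, it contributes a term of order $k_n^{-1}N^{-1/(1+4s)}$ to Chebyshev's inequality. This term is unbounded when, for instance, $k_n=n^{-1/2}$. The sharper bound (8) is what covers the whole range $nk_n\to\infty$ in Theorem 3.1.

### A.2. Proof of Theorems 3.2 and 3.4

**Proposition A.3.** *Let $0<C\le R/\sqrt M$. For large $n$,*
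$$\inf_\Delta\mathcal R(\Delta,\Theta)\ge1-\frac12\sqrt{\frac{\exp(L^2M^2C^4x)-1}{|\mathcal J|}} .$$

**Proof.** By the choice of $L$, every density bounded by $2/L$ belongs to $\mathcal D(R)$. Let $p_0$ be the uniform density on $[0,L)$, and let $\mathbb E_0$ denote expectation when all $2M$ components equal $p_0$. Let $\theta$ be a unit eigenvector of $\Gamma_n$ for $k_n$. The numbers $w_i=\theta^\top\omega(i)$ satisfy $\sum_iw_i^2=N$.

*The prior.* For each $j\in\mathcal J$, fix $s=s(j)\in\mathcal S$ with $j_s=j$, and put $\varepsilon_j=C\sqrt M\rho_s$ and $d_j=2^{j-1}$. Draw $j$ uniformly from $\mathcal J$, draw independent uniform signs $\zeta_k$, and set
$$h=\frac{\varepsilon_j}{\sqrt{d_j}}\sum_{k=0}^{d_j-1}\zeta_k\psi_{j-1,k},\qquad p_l=p_0,\qquad q_l=p_0+\theta_lh .$$
Then $\int h=0$ and $|h|=\varepsilon_j\mathbf 1_{[0,1)}$. We check that $(\vec p,\vec q)\in\Theta$.

- For large $n$, all the $\varepsilon_j$ are at most $1/L$. Each $q_l$ is then a density bounded by $2/L$.
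- The function $h$ lives at the single level $j-1$, and $2^{s(j-1)}\varepsilon_j\le C\sqrt M\le R$ by (3). Thus $\theta_lh\in\mathcal B^s_{2,\infty}(R)$ for every $l$.
- Some $|\theta_l|$ is at least $M^{-1/2}$. For that $l$, we have $\|p_l-q_l\|_2\ge C\rho_s$.

*The second moment.* Given $h$, the likelihood ratio is $\Lambda_h=\prod_i(1+Lw_ih(Z_i))$. Let $\bar\Lambda$ be its average over the prior. For two realizations $h$ and $h'$,
$$\mathbb E_0(\Lambda_h\Lambda_{h'})=\prod_i\big(1+Lw_i^2\langle h,h'\rangle\big)\le\exp\big(LN\langle h,h'\rangle\big).$$
The inequality is valid because each factor is the expectation of a nonnegative variable.

Now draw $h$ and $h'$ independently. With probability $1-1/|\mathcal J|$ their levels differ, and then $\langle h,h'\rangle=0$. Given that both are drawn with the same $j$, the product $\langle h,h'\rangle$ is $\varepsilon_j^2/d_j$ times a sum of $d_j$ independent uniform signs. The conditional mean of the exponential is then
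$$\Big[\cosh\Big(\frac{LN\varepsilon_j^2}{d_j}\Big)\Big]^{d_j}\le\exp\Big(\frac{L^2N^2\varepsilon_j^4}{2^j}\Big)\le\exp(L^2M^2C^4x),$$
by $\cosh y\le e^{y^2/2}$ and (3). Therefore
$$\mathbb E_0\bar\Lambda^2-1\le\frac{\exp(L^2M^2C^4x)-1}{|\mathcal J|}.$$
Since $\mathbb E_0\bar\Lambda=1$, every test $\Delta$ satisfies
$$\mathcal R(\Delta,\Theta)\ge\mathbb E_0\big[\Delta+(1-\Delta)\bar\Lambda\big]\ge\mathbb E_0\min(1,\bar\Lambda)=1-\tfrac12\mathbb E_0|\bar\Lambda-1|\ge1-\tfrac12\sqrt{\mathbb E_0\bar\Lambda^2-1}.\qquad\square$$

In Theorem 3.2 we have $x=|\mathcal J|=1$, and $C<c_\gamma$ makes the bound a constant larger than $\gamma$. In Theorem 3.4 we have $L^2M^2C^4<1$, so the bound tends to $1$ by (4). The test that never rejects has risk $1$, so the limit equals $1$. Both theorems are proved.
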